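# Summing the Kramers–Moyal Expansion for LMS Learning: Bingham Inputs, and Gaussian Inputs with a Midpoint Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the Kolmogorov equation for the weight space density of the LMS algorithm exactly, in any dimension $m\ge2$ and for any input correlation matrix with distinct positive eigenvalues, in two settings. One is ordinary LMS with unit-length maximum entropy (Bingham) inputs, at any learning rate $0<\mu<2$. The other is LMS with a midpoint step and Gaussian inputs, at any $\mu>0$. Target noise is Gaussian or absent. We give a complete set of eigenfunctions and a closed formula for every eigenvalue. For noise-free targets, one ordinary differential equation determines the exponential rate of each real moment of order above $-1$, and the almost sure convergence rate reduces to quadratures. Ordinary LMS with Gaussian inputs is not solved exactly. However, for bounded condition number and a fixed stable normalized rate, all its relaxation rates up to a degree proportional to $m$ agree with our formula to relative error $O(\sqrt{\log m/m})$.

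## 1 Introduction: The Problem and the Models

A linear unit trained on one example at a time has a weight error $v\in\mathbb R^m$ that obeys

$$v(n+1)=v(n)-\eta(s)\,[\,s\cdot v(n)-\epsilon\,]\,s. \tag{1}$$

The input $s$ and the target noise $\epsilon\sim N(0,\sigma^2)$ are independent and are drawn afresh at each step. The LMS algorithm has constant gain $\eta=\mu$. Throughout, $m\ge2$, angle brackets denote averages, and $R=\langle ss^T\rangle$ has distinct positive eigenvalues.

The density $P(v,n)$ of an ensemble of such units evolves under the adjoint of the transition operator

$$\mathcal Tf(v)=\langle f(v(n+1))\mid v(n)=v\rangle .$$

Our aim is to diagonalize $\mathcal T$ without approximation.

### 1.1 Beyond the Diffusion Approximation

Expanding the evolution equation in powers of the update gives the Kramers–Moyal series, which contains derivatives of all orders. Leen and Moody (1993) summed this series for a sign-of-gradient rule. For LMS they kept two terms, and found the resulting Fokker–Planck equilibrium when $R$ is isotropic. This left open both the exact dynamics and the effect of anisotropy. Later work examined the limits of the truncation and developed perturbative corrections (Heskes 1994, Leen, Friel and Nielsen 2012).

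The exact results that we know for anisotropic inputs concern moments of low order.[1] Exact almost sure rates have relied on a single weight or on rotational symmetry.[2] We obtain the whole spectrum, and hence every moment at every time, for two anisotropic models (Theorem 1). We then treat real moments and individual runs when $\sigma=0$ (Theorems 2 and 3). Theorem 4 carries the spectrum over, approximately, to ordinary LMS with well-conditioned Gaussian inputs in high dimension.

The eigenfunctions turn out to be those of an integrable spin system, the Gaudin magnet, and their construction is classical.[3] The new step is identity (7), which shows that they diagonalize the learning algorithm at finite step size and supplies its eigenvalues.

### 1.2 Two Summable Models

**Model B.** The gain is $\eta=\mu\in(0,2)$. The inputs have unit length and density proportional to $\exp(-s^T\Gamma s)$ on the sphere, with $\Gamma$ symmetric (Bingham 1974). This is the law of greatest entropy on the sphere with given $R$, and every positive definite $R$ of unit trace arises in this way. The case $\mu=1$ is a randomized Kaczmarz method.

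**Model G.** The inputs are $N(0,R)$, and $\eta(s)=\mu/(1+\mu|s|^2/2)$ with any $\mu>0$. Equivalently, the LMS gradient is evaluated at the midpoint of $v(n)$ and $v(n+1)$.

We treat the two together by defining a scaled input $x$, a matrix $Z$ and a variance $V$:

| Model | $x$ | $Z$ | $V$ |
|---|---|---|---|
| B | $\sqrt{\mu/(2-\mu)}\;s$ | $(2-\mu)\Gamma/\mu$ | $\mu\sigma^2/(2-\mu)$ |
| G | $\sqrt{\mu/2}\;s$ | $R^{-1}/\mu$ | $\mu\sigma^2/2$ |

Put $\tau=|x|^2$ and $e=x/|x|$. Given $x$ and $v(n)$, the vector $v(n+1)$ is Gaussian with mean $Av(n)$ and covariance $V(I-A^2)$, where

$$A=I-\frac{2xx^T}{1+\tau}. \tag{2}$$

Given $\tau$, the direction $e$ has density $\exp(-\tau e^TZe)/b(\tau)$ with respect to the uniform probability $de$ on the sphere. Here and below

$$b(\tau)=\int \exp(-\tau e^TZe)\,de,\qquad \beta(\tau)=\frac{\tau^{m/2-1}\,b(\tau)}{\Gamma(m/2)},\qquad D(\lambda)=\det(Z+\lambda I). \tag{3}$$

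Polar coordinates show that $\beta$ has Laplace transform $D^{-1/2}$. In model B, $\tau$ has the fixed value $\mu/(2-\mu)$.

A repeated eigenvalue of $Z$ would force one in $R$, by symmetry. We may therefore choose axes in which $Z=\mathrm{diag}(z_1,\dots,z_m)$ with $z_1<\dots<z_m$.

## 2 Equilibrium Density and Removal of the Noise

This section is elementary. Suppose $\sigma>0$. For each fixed $x$, the update is an Ornstein–Uhlenbeck step along $e$. It satisfies detailed balance with respect to

$$P_s(v)=(2\pi V)^{-m/2}\exp(-|v|^2/2V). \tag{4}$$

Thus $\mathcal T$ is a self-adjoint contraction on $L^2(P_s)$. Anisotropy leaves this equilibrium unchanged and affects only the dynamics.

Let $\mathcal T_0f(v)=\langle f(Av)\rangle$ be the noise-free operator, and let $\mathcal W=\exp(-V\nabla^2/2)$ act on polynomials. Then

$$\mathcal T\,\mathcal W=\mathcal W\,\mathcal T_0, \tag{5}$$

because both sides send the generating function $\exp(p\cdot v)$ to $\langle\exp(p\cdot Av-V|p|^2/2)\rangle$.

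We give polynomials the rotation invariant Fischer inner product, in which the monomials $v^\nu$ are orthogonal with squared norm $\nu!$. Multiplication by $v_k$ is then adjoint to $\partial_k$. The $\mathcal Wv^\nu$ are Hermite polynomials. They form an orthogonal basis of $L^2(P_s)$ with squared norms $V^{|\nu|}\nu!$. It therefore suffices to find an orthogonal eigenbasis of $\mathcal T_0$ among the homogeneous polynomials of each degree.

## 3 Exact Summation

### 3.1 An Auxiliary Gaussian Process

For $\lambda>-z_1$, put $M=Z+\lambda I$ and define a Markov operator

$$Q_\lambda f(v)=\big\langle f(M^{1/2}v+|v|\xi)\big\rangle,\qquad \xi\sim N(0,I/2).$$

Its action on exponentials is

$$Q_\lambda \exp(p\cdot v)=\exp\big(p\cdot M^{1/2}v+|p|^2|v|^2/4\big). \tag{6}$$

Hence $Q_\lambda$ preserves the homogeneous polynomials of each degree. Since (6) is symmetric in $p$ and $v$, $Q_\lambda$ is symmetric in the Fischer product.

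Let $\langle\cdot\rangle_\lambda$ average over $x$ with density proportional to $\exp(-x^TMx)$. Under this average $\tau$ has density $D(\lambda)^{1/2}e^{-\lambda\tau}\beta(\tau)$. The law of $e$ given $\tau$ is that of section 1.2, whatever the value of $\lambda$. Model G is the case $\lambda=0$.

Call $f$ *admissible* if it is continuous off the origin and bounded by $C(|v|^\alpha+|v|^{\alpha'})$ for some $\alpha,\alpha'>-1$.

**Lemma 1.** *For admissible $f$ and $v\ne0$,*

$$\Big\langle (Q_\lambda f)(Av)+\frac{2}{1+\tau}\,(\partial_\lambda Q_\lambda f)(Av)\Big\rangle_\lambda=(Q_\lambda f)(v). \tag{7}$$

*Proof.* Fix $v$ and put $\phi(x)=x\cdot v/(1+|x|^2)$. From (2),

$$Av=v-2\phi x,\qquad |Av|^2=|v|^2-4\phi^2,\qquad \nabla\phi=\frac{Av}{1+\tau}.$$

First take $f(v)=\exp(p\cdot v)$, and set $c=M^{-1/2}p$ and $\tilde x=x+\phi(x)c$. By (6),

$$\exp(-x^TMx)\,(Q_\lambda f)(Av)=\exp(-\tilde x^TM\tilde x)\,(Q_\lambda f)(v).$$

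Also $2(\partial_\lambda Q_\lambda f)(w)=(c\cdot w)(Q_\lambda f)(w)$. The left side of (7) is therefore

$$(Q_\lambda f)(v)\;\pi^{-m/2}D^{1/2}\int \exp(-\tilde x^TM\tilde x)\,(1+c\cdot\nabla\phi)\,dx .$$

Since $|\nabla\phi|\le|v|$, the map $x\mapsto\tilde x$ is a diffeomorphism of $\mathbb R^m$ for small real $p$. Its Jacobian is exactly $1+c\cdot\nabla\phi$. This proves (7) for small real $p$. Both sides are entire in $p$, because $|Av|\le|v|$, so (7) holds for all complex $p$.

For imaginary $p$, the identity says that two finite signed measures have the same Fourier transform. They are therefore equal, and it remains to integrate an admissible $f$ against them.

By scaling, the measures $Q_\lambda(w,\cdot)$ and $\partial_\lambda Q_\lambda(w,\cdot)$ have absolute moments of order $\alpha>-1$ at most $C|w|^\alpha$. If $\vartheta$ is the angle between $e$ and $v$, then

$$|v|\,|\sin\vartheta|\le|Av|\le|v|. \tag{8}$$

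The function $|\sin\vartheta|^\alpha$ is integrable on the sphere for $\alpha>-1$. Fubini's theorem completes the proof. ∎

### 3.2 Passing Eigenfunctions to the Learning Rule

Let $\psi\not\equiv0$ be admissible, with $Q_\lambda\psi=q(\lambda)\psi$ for all $\lambda>-z_1$. Suppose that $q$ is positive, and is bounded below by some power of $\lambda$ at infinity. We show that $\psi$ is an eigenfunction of $\mathcal T_0$ in both models.

Fix $v\ne0$ and put

$$k(\lambda)=D^{-1/2}\Big\langle\frac{\psi(Av)}{1+\tau}\Big\rangle_\lambda=\int_0^\infty e^{-\lambda\tau}\,\frac{\beta(\tau)}{1+\tau}\,\langle\psi(Av)\mid\tau\rangle\,d\tau .$$

Then $k-k'=D^{-1/2}\langle\psi(Av)\rangle_\lambda$, and Lemma 1 becomes

$$k-k'+\frac{2q'}{q}\,k=D^{-1/2}\,\psi(v). \tag{9}$$

Equivalently, $-(e^{-\lambda}k/q^2)'=e^{-\lambda}q^{-2}D^{-1/2}\psi(v)$. Since $k$ is bounded at infinity, we may integrate from $\lambda$ to $\infty$. The result is that $k(\lambda)$ equals $\psi(v)$ times a function independent of $v$.

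By (8) and dominated convergence, $\langle\psi(Av)\mid\tau\rangle$ is continuous in $\tau$. Uniqueness of the Laplace transform gives $\langle\psi(Av)\mid\tau\rangle=\Lambda(\tau)\psi(v)$ for every $\tau>0$, where

$$\int_0^\infty e^{-\lambda\tau}\,\frac{\beta(\tau)\Lambda(\tau)}{1+\tau}\,d\tau=q(\lambda)^2\int_0^\infty\frac{e^{-u}\,du}{D(\lambda+u)^{1/2}\,q(\lambda+u)^2}. \tag{10}$$

The eigenvalue in model B is $\Lambda(\tau)$ at $\tau=\mu/(2-\mu)$. In model G, equation (9) at $\lambda=0$ gives the eigenvalue

$$\Lambda=1-2q(0)q'(0)\int_0^\infty\frac{e^{-u}\,du}{\det(I+u\mu R)^{1/2}\,q(u)^2}. \tag{11}$$

### 3.3 The Eigenfunctions

We now diagonalize the $Q_\lambda$. Introduce the second order operators

$$H_k=2v_k\partial_k+\sum_{l\ne k}\frac{L_{kl}^2}{z_k-z_l},\qquad L_{kl}=v_k\partial_l-v_l\partial_k. \tag{12}$$

They are symmetric in the Fischer product. Put $\rho_k=1/(\lambda+z_k)$, $S=\sum_k\rho_k$ and $a=1+S/2$, and let

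$$H(\lambda)=\sum_k\rho_kH_k=2\sum_k\rho_kv_k\partial_k-\sum_{k<l}\rho_k\rho_lL_{kl}^2 .$$

**Lemma 2.** *For admissible $f$ and $v\ne0$,*

$$4(\partial_\lambda^2+a\,\partial_\lambda)Q_\lambda f=H(\lambda)Q_\lambda f. \tag{13}$$

*Proof.* Write $Q_\lambda f(v)=F(w,t)$ at $w=M^{1/2}v$ and $t=|v|^2$, where $\partial_tF=\nabla_w^2F/4$. With subscripts on $F$ denoting $w$ derivatives, set

$$E_1=\sum_k\rho_kw_kF_k,\qquad E_2=\sum_k\rho_k^2w_kF_k,\qquad E_3=\sum_{k,l}\rho_k\rho_lw_kw_lF_{kl},\qquad E_4=\Big(\sum_k\rho_kv_k^2\Big)\nabla_w^2F .$$

The chain rule gives $2\partial_\lambda Q_\lambda f=E_1$ and $4\partial_\lambda^2Q_\lambda f=E_3-E_2$. The first order part of $H(\lambda)$ contributes $2E_1+E_4$. Since $L_{kl}$ annihilates $t$,

$$\sum_{k<l}\rho_k\rho_lL_{kl}^2\,Q_\lambda f=E_4-E_3-SE_1+E_2 .$$

Both sides of (13) thus equal $E_3-E_2+(2+S)E_1$. ∎

On polynomials the left side of (13) is a symmetric operator. Taking adjoints shows that $H(\lambda)Q_\lambda=Q_\lambda H(\lambda)$ there.

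Let $\nu$ be a multi-index of degree $d=|\nu|$, and write $\nu_k=2N_k+\delta_k$ with $\delta_k\in\{0,1\}$. Consider the increasing sequences $(y_i)$ that have $N_k$ points in $(z_k,z_{k+1})$ for each $k$, where $z_{m+1}=\infty$. On this convex set the function

$$\sum_iy_i-\sum_{i,l}(\tfrac12+\delta_l)\log|y_i-z_l|-2\sum_{i<j}\log|y_i-y_j|$$

is strictly convex. It tends to $+\infty$ at the boundary and at infinity. So exactly one such sequence satisfies

$$\sum_l\frac{\frac12+\delta_l}{y_i-z_l}+\sum_{j\ne i}\frac{2}{y_i-y_j}=1\qquad\text{for all } i. \tag{14}$$

Using that sequence, define

$$\psi_\nu(v)=v^\delta\prod_iC_i,\qquad C_i=\sum_k\frac{v_k^2}{y_i-z_k},\qquad q_\nu(\lambda)=\prod_k(\lambda+z_k)^{\delta_k/2}\prod_i(\lambda+y_i). \tag{15}$$

**Lemma 3.** *The $\psi_\nu$ form an orthogonal basis of the polynomials, and $Q_\lambda\psi_\nu=q_\nu(\lambda)\psi_\nu$.*

*Proof.* Put $c_{ik}=1/(y_i-z_k)$. Direct differentiation gives

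$$L_{kl}C_i=-2(z_k-z_l)c_{ik}c_{il}\,v_kv_l,\qquad L_{kl}^2C_i=2(z_k-z_l)c_{ik}c_{il}\,(v_l^2-v_k^2),$$

$$L_{kl}v^\delta=\Big(\delta_l\frac{v_k}{v_l}-\delta_k\frac{v_l}{v_k}\Big)v^\delta,\qquad L_{kl}^2v^\delta=-(\delta_k+\delta_l)^2v^\delta .$$

Expand $H_k\psi_\nu$ by the product rule. In the terms where two different factors $C_i,C_j$ are differentiated, the sum over $l$ is done by partial fractions:

$$\sum_l(z_k-z_l)c_{il}c_{jl}\,v_l^2=\frac{C_j/c_{jk}-C_i/c_{ik}}{y_j-y_i}.$$

Collecting terms yields

$$\frac{H_k\psi_\nu}{\psi_\nu}=h_k+\sum_i\frac{4c_{ik}v_k^2}{C_i}\Big[1-\sum_l(\tfrac12+\delta_l)c_{il}-\sum_{j\ne i}\frac2{y_i-y_j}\Big],$$

where

$$h_k=2\delta_k-\sum_{l\ne k}\frac{(\delta_k+\delta_l)^2}{z_k-z_l}+(2+4\delta_k)\sum_ic_{ik}.$$

The brackets vanish by (14), so $H_k\psi_\nu=h_k\psi_\nu$.

Next, $4(q_\nu''+aq_\nu')/q_\nu$ is a rational function that vanishes at infinity. Its double pole at $-z_k$ has coefficient $\delta_k^2-\delta_k=0$, and its residue there is $h_k$. At $-y_i$ it has at most a simple pole, whose residue vanishes by (14). Hence $q_\nu$ solves

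$$q''+\Big(1+\frac12\sum_k\frac1{\lambda+z_k}\Big)q'=\frac14\sum_k\frac{h_k}{\lambda+z_k}\;q. \tag{16}$$

For fixed $v$, the function $\lambda\mapsto Q_\lambda\psi_\nu(v)$ also solves (16), by (13) and the commutation just noted. The Wronskian of the two solutions is a constant times $e^{-\lambda}D^{-1/2}$. It is also an algebraic function of $\lambda$, so it is zero. Thus $Q_\lambda\psi_\nu(v)/q_\nu(\lambda)$ is constant in $\lambda$. Its limit at infinity is $\psi_\nu(v)$, which proves the eigenvalue relation.

If $\nu$ and $\nu'$ have the same $(h_1,\dots,h_m)$, the same Wronskian argument gives $q_\nu=q_{\nu'}$, and so $\nu=\nu'$. Distinct $\psi_\nu$ therefore have different eigenvalues for some symmetric $H_k$, and are orthogonal. In each degree they are as numerous as the monomials, so they form a basis. ∎

### 3.4 Time Evolution of the Density

All $y_i$ exceed $z_1$, so $q_\nu>0$ for $\lambda>-z_1$ and section 3.2 applies. For model G we substitute (15) in (11).

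For model B we must invert (10). Let $Z_\nu$ be the diagonal matrix of size $m+2d$ that contains each $z_k$ with multiplicity $1+2\delta_k$ and each $y_i$ with multiplicity four. Let $\beta_\nu$ be the function $\beta$ of (3) formed from $Z_\nu$ in that dimension. Its Laplace transform is $D^{-1/2}q_\nu^{-2}$.

The right side of (10) is then $q_\nu^2(\lambda)$ times the transform of $\beta_\nu/(1+\tau)$. Here $q_\nu^2$ is a polynomial of degree $d$, and the derivatives of $\beta_\nu$ of order less than $d$ vanish at zero. Multiplication by $q_\nu^2(\lambda)$ therefore corresponds to the differential operator $q_\nu^2(d/d\tau)$, with no boundary terms. Together with section 2, this proves our main result.

**Theorem 1.** *In models B and G, with $m\ge2$ and distinct eigenvalues of $R$, the polynomials defined by (14) and (15) satisfy $\mathcal T\mathcal W\psi_\nu=\Lambda_\nu\mathcal W\psi_\nu$. In model B,*

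$$\Lambda_\nu=\frac{1+\tau}{\beta(\tau)}\;q_\nu^2\!\Big(\frac d{d\tau}\Big)\Big[\frac{\beta_\nu(\tau)}{1+\tau}\Big]\qquad\text{at }\ \tau=\frac{\mu}{2-\mu}. \tag{17}$$

*In model G,*

$$\Lambda_\nu=1-\Big(\sum_k\frac{\delta_k}{z_k}+\sum_i\frac2{y_i}\Big)\int_0^\infty e^{-u}\prod_k\Big(1+\frac u{z_k}\Big)^{-\frac12-\delta_k}\prod_i\Big(1+\frac u{y_i}\Big)^{-2}du. \tag{18}$$

*If $\sigma>0$, the functions $\Psi_\nu=\mathcal W\psi_\nu/(V^{|\nu|/2}\|\psi_\nu\|)$ are an orthonormal basis of $L^2(P_s)$. If also $P(\cdot,0)/P_s\in L^2(P_s)$, then for every $n$*

$$\frac{P(v,n)}{P_s(v)}=\sum_\nu\Lambda_\nu^{\,n}\,\big\langle\Psi_\nu(v(0))\big\rangle\,\Psi_\nu(v), \tag{19}$$

*with convergence in $L^2(P_s)$.*

For any $\sigma\ge0$ and any initial law with finite moments, including a point mass, each polynomial moment is a finite combination of the $\Lambda_\nu^n$. Since the joint eigenvalues of the $H_k$ are distinct, $\mathcal T_0$ is a function of these $m$ commuting second order operators on polynomials. Equations (17) and (18) give that function, and in this sense sum the Kramers–Moyal series.

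As a check, take $\psi_\nu=v_k$ in model B. Differentiating the transform $D^{-1/2}$ with respect to $z_k$ gives $\beta_\nu=2\tau R_{kk}\beta$, and also $(d/d\tau+z_k)\beta_\nu=\beta$. Then (17) returns the familiar eigenvalue $1-\mu R_{kk}$. For the even modes of degree two, (14) is the single secular equation $\sum_l(y-z_l)^{-1}=2$. At higher degree the roots interact.

## 4 Convergence Rates for Noise-Free Targets

When $\sigma=0$ the ensemble collapses onto $v=0$. Different moments decay at different rates, and individual runs have a rate of their own.

Both calculations below use the fact that the $Q_\lambda$ commute as Markov kernels. By Lemma 3, the laws $Q_\lambda Q_{\lambda'}(v,\cdot)$ and $Q_{\lambda'}Q_\lambda(v,\cdot)$ have the same moments. Each is the law of a vector bounded by $|v|(C+|\xi|)(C+|\xi'|)$, with independent Gaussians $\xi,\xi'$. Such a law has an exponential moment and is determined by its moments.

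### 4.1 Moments of Real Order

Fix $\alpha>-1$, and identify functions homogeneous of degree $\alpha$ with functions of a unit vector $u$. There $Q_\lambda$ has a continuous positive kernel, proportional to

$$\exp(-u^TMu)\int_0^\infty r^{m+\alpha-1}\exp\big(-r^2+2r\,u'\cdot M^{1/2}u\big)\,dr. \tag{20}$$

Fix $\lambda_0>-z_1$. By the Perron–Frobenius theorem for such kernels, $Q_{\lambda_0}$ has a positive continuous eigenfunction $\psi$, unique up to scale. By commutation, $Q_\lambda\psi$ is another one. Hence $Q_\lambda\psi=q(\lambda)\psi$ with $q>0$, and $\psi$ is smooth off the origin. Since $\psi$ is comparable to $|v|^\alpha$, we have $q(\lambda)\ge c\lambda^{\alpha/2}$ for large $\lambda$. Section 3.2 now shows that $\psi(v(n))/\Lambda^n$ is a martingale.

It remains to identify $q$. By uniqueness, $\psi$ is even in each coordinate. Let $u_m$ be the last coordinate vector. Then

$$q(\lambda)\,\psi(u_m)=\big\langle\psi(\sqrt{\lambda+z_m}\;u_m+\xi)\big\rangle .$$

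The right side is an even entire function of the square root. So $q$ extends to an entire function, positive on $[-z_m,\infty)$.

By Lemma 2, $H(\lambda)\psi$ is a multiple of $\psi$ for each $\lambda$. The functions $\rho_k(\lambda)$ are linearly independent, so $H_k\psi=h_k\psi$ with real constants $h_k$, and $q$ solves (16). Since $\sum_kH_k=2v\cdot\nabla$, we have $\sum_kh_k=2\alpha$.

These properties determine $q$. If $(\tilde h,\tilde q)$ also has them, then between singular points

$$\big[e^\lambda|D|^{1/2}(q'\tilde q-q\tilde q')\big]'=\tfrac14\,e^\lambda|D|^{1/2}\,q\tilde q\,\sum_k\frac{h_k-\tilde h_k}{\lambda+z_k}.$$

The bracket vanishes at every $-z_k$. The sum on the right must therefore have a zero in each of the $m-1$ intervals between these points. Its numerator has degree at most $m-2$, so $h=\tilde h$. The bracket is then identically zero, and $\tilde q$ is proportional to $q$. We have proved the following.

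**Theorem 2.** *Consider model B or G with $\sigma=0$ and distinct eigenvalues of $R$, and let $\alpha>-1$. There is exactly one real vector $h$ with $\sum_k h_k=2\alpha$ for which (16) has an entire solution $q$ positive on $[-z_m,\infty)$, and $q$ is unique up to scale. Let $\Lambda$ be obtained from $q$ by (10) in model B, or by (11) in model G. Then, for every fixed $v(0)\ne0$,*

$$C^{-1}\Lambda^n|v(0)|^\alpha\le\big\langle|v(n)|^\alpha\big\rangle\le C\,\Lambda^n|v(0)|^\alpha,$$

*with $C$ independent of $n$ and $v(0)$.*

### 4.2 The Almost Sure Rate

At $\alpha=0$, the kernel (20) becomes symmetric on multiplication by $\exp(u^TZu)$. Every $Q_\lambda$ therefore preserves the probability $\exp(u^TZu)\,du/b(-1)$ on directions. Let $G(\lambda)$ be the mean of $\log|M^{1/2}u+\xi|$, with $u$ drawn from this law.

Because the kernel is continuous and positive, the Poisson equation for $Q_{\lambda_0}$ on the sphere has a continuous solution. That is, there is a function $\chi(v)=\log|v|+g(v/|v|)$, with $g$ continuous, such that $Q_{\lambda_0}\chi=\chi+G(\lambda_0)$.

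For any other $\lambda$, the function $Q_\lambda\chi-\chi$ has degree zero and is fixed by $Q_{\lambda_0}$. It is thus constant, and averaging over $u$ shows that the constant is $G(\lambda)$. Lemma 1 with $f=\chi$ gives

$$\big\langle\chi(Av)-\chi(v)\big\rangle_\lambda=-2G'(\lambda)\Big\langle\frac1{1+\tau}\Big\rangle_\lambda. \tag{21}$$

To find $G'$, put $X=|w+\xi|^2$ and use

$$\log X=\int_0^\infty\frac{e^{-r}-e^{-rX}}{r}\,dr,\qquad \langle e^{-rX}\rangle=(1+r)^{-m/2}\exp\Big(-\frac{r|w|^2}{1+r}\Big).$$

Set $|w|^2=\lambda+u^TZu$, differentiate in $\lambda$, substitute $t=r/(1+r)$ and average over $u$. The result is

$$2G'(\lambda)=\int_0^1e^{-\lambda t}J(t)\,dt,\qquad J(t)=(1-t)^{m/2-1}\,\frac{b(t-1)}{b(-1)} .$$

Equation (21) at $\lambda=0$ shows that $\chi$ has a constant mean increment $\gamma$ in model G. For model B, multiply (21) by $D^{-1/2}$. The right side becomes a product of two Laplace transforms, and inversion again gives a constant mean increment.

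In either model $\chi(v(n))-n\gamma$ is a martingale. By (8) and the boundedness of the density of $e$, its increments have bounded second moments. The strong law for martingales proves the next theorem.

**Theorem 3.** *Consider model B or G with $\sigma=0$ and distinct eigenvalues of $R$. From every $v(0)\ne0$, almost surely $n^{-1}\log|v(n)|\to\gamma$. In model B, with $\tau=\mu/(2-\mu)$,*

$$\gamma=-\frac1{\beta(\tau)}\int_0^{\min(1,\tau)}\frac{J(t)\,\beta(\tau-t)}{1+\tau-t}\,dt. \tag{22}$$

*In model G,*

$$\gamma=-\int_0^1J(t)\,dt\;\int_0^\infty\frac{e^{-u}\,du}{\det(I+u\mu R)^{1/2}}. \tag{23}$$

For the Kaczmarz case $\mu=1$ of model B, where $Z=\Gamma$, formula (22) reads

$$\gamma=-\int_0^1\frac{t^{m-2}}{1+t}\;\frac{b(t)\,b(-t)}{b(1)\,b(-1)}\,dt .$$

As $\Gamma\to0$ this tends to the mean of $\log|\sin\vartheta|$ over the sphere, as it must for isotropic projections.

## 5 Ordinary LMS with Gaussian Inputs

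Let $s\sim N(0,R)$, where $R$ has condition number at most $K$, and fix $\theta\in(0,2)$. We compare three rules:

- ordinary LMS, with $\eta=\theta/\operatorname{tr}R$;
- normalized LMS, with $\eta=\theta/|s|^2$;
- model G, with $\mu=2\theta/((2-\theta)\operatorname{tr}R)$.

For each rule, target noise only adds terms of lower degree. The eigenvalues on polynomials are therefore those of the noise-free operator. Below, $c$ and $C$ are positive constants depending only on $\theta$ and $K$, and $m$ is large.

Each noise-free update multiplies the component of $v$ along $e$ by a factor $\kappa$. With $Y=|s|^2/\operatorname{tr}R$, the three factors are

$$1-\theta Y,\qquad 1-\theta,\qquad \frac{2-\theta-\theta Y}{2-\theta+\theta Y}.$$

On homogeneous polynomials of degree $d\ge1$, the update acts as $U=\sum_{j=0}^d\kappa^j\Pi_j$. Here $\Pi_j$ is the orthogonal projection onto the part of degree $j$ in the coordinate $e\cdot v$. In particular, all three averaged operators are symmetric.

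Bernstein's inequality gives $\Pr(|Y-1|>t)\le2\exp(-cm\min(t,t^2))$. We can thus choose $\Delta=C\sqrt{\log m/m}$ so that the event $\mathcal G=\{|Y-1|\le\Delta\}$ fails with probability at most $m^{-2}$.

On $\mathcal G$, the three factors lie in a fixed compact subinterval of $(-1,1)$ and differ by $O(\Delta)$. The three values of $1-\kappa^j$ then agree to relative error $O(\Delta)$, uniformly in $j\ge1$. The same holds for the three quadratic forms $I-U$.

Off $\mathcal G$, we have $\|I-U\|\le2$ unless $|\kappa|>1$. That happens only for ordinary LMS with $Y>2/\theta$, and then $|\kappa|^d\le\exp(2d(Y-1))$. By the tail bound, this case contributes an exponentially small amount when $d\le cm$. The complement of $\mathcal G$ therefore changes each averaged operator by $O(m^{-2})$.

This additive error is negligible. In model G, $I-U\ge0$ always, and on $\mathcal G$

$$I-U\ \ge\ c\,(I-\Pi_0)\ \ge\ \frac cd\sum_jj\,\Pi_j\ =\ \frac cd\,(e\cdot v)(e\cdot\nabla).$$

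Using the Cauchy–Schwarz inequality on the complement of $\mathcal G$,

$$\langle 1_{\mathcal G}\,ee^T\rangle\ \ge\ \frac{\langle1_{\mathcal G}\,ss^T\rangle}{2\operatorname{tr}R}\ \ge\ \frac{R}{4\operatorname{tr}R}\ \ge\ \frac{I}{4Km}.$$

Hence $I-\mathcal T_0\ge c/m$ in every degree $d\ge1$. If $\tilde{\mathcal T}_0$ is the operator of either of the other two rules, we conclude that

$$(1-C\Delta)(I-\mathcal T_0)\ \le\ I-\tilde{\mathcal T}_0\ \le\ (1+C\Delta)(I-\mathcal T_0),$$

subject to $d\le cm$ for ordinary LMS. The min–max principle gives the last theorem.

**Theorem 4.** *Fix $\theta\in(0,2)$ and $K$, and let the inputs be Gaussian with condition number at most $K$. List in decreasing order the eigenvalues $\tilde\Lambda_{d,j}$ of degree $d$ of ordinary or normalized LMS, with the gains above. List likewise the numbers $\Lambda_{d,j}$ given by (18) with $|\nu|=d$ and $\mu=2\theta/((2-\theta)\operatorname{tr}R)$. There are constants $c,C,m_0$, depending only on $\theta$ and $K$, such that for $m\ge m_0$ and every $j$,*

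$$\left|\frac{1-\tilde\Lambda_{d,j}}{1-\Lambda_{d,j}}-1\right|\le C\sqrt{\frac{\log m}{m}}.$$

*This holds for all $d\ge1$ for normalized LMS, and for $1\le d\le cm$ for ordinary LMS.*

## 6 Discussion

In models B and G, anisotropic LMS learning can be solved with no diffusion approximation and no limit in the learning rate or dimension. Each relaxation mode is found by one convex minimization. The same method gives the real moments of the noise-free learning curve and the convergence rate of a single run.

The solution depends on a match between the input law and the step. Conditioned on $|s|$, an ordinary LMS step with Gaussian inputs and $\mu|s|^2<2$ has the form of section 1.2, with $Z=(1-\mu|s|^2/2)R^{-1}/\mu$. That algorithm thus mixes steps with different matrices $Z$, which is why we obtain only the approximation of Theorem 4 for it. A changing learning rate also changes $Z$. Schedules, data batching and temporally correlated inputs remain outside our results.

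## Footnotes

[1] The second moment analysis for Gaussian inputs is due to Horowitz and Senne (1981) and Feuer and Weinstein (1985). For recent treatments of mean square behavior see Bach (2025) and Valeyre (2026). Paquette *et al.* (2021) derive the deterministic learning curve in the high-dimensional limit.

[2] Nascimento and Sayed (2000) contrast almost sure and mean square convergence of adaptive filters. Cohen and Newman (1984) treat rotation invariant matrix products. Agaskar, Wang and Lu (2014) give a replica estimate of the typical rate of the Kaczmarz method.

[3] The operators (12), the equations (14) and the product eigenvectors (15) are instances of the solution of Gaudin (1976). For their relation to quadrics see Kuznetsov (1992). The convexity argument goes back to Stieltjes (1885). The use of a commuting family $Q_\lambda$ follows Baxter (1972), and the exponent in (6) corresponds to the generating function of a classical Bäcklund transformation of Hone, Kuznetsov and Ragnisco (2001). Matrices of the form (2) occur in soliton theory (Goncharenko and Veselov 2003).

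### References

A. Agaskar, C. Wang and Y.M. Lu (2014), Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. *IEEE GlobalSIP*.

F. Bach (2025), On the effectiveness of the z-transform method in quadratic optimization. arXiv:2507.03404.

R.J. Baxter (1972), Partition function of the eight-vertex lattice model. *Ann. Phys.*, 70, 193–228.

C. Bingham (1974), An antipodally symmetric distribution on the sphere. *Ann. Statist.*, 2, 1201–1225.

J.E. Cohen and C.M. Newman (1984), The stability of large random matrices and their products. *Ann. Probab.*, 12, 283–310.

A. Feuer and E. Weinstein (1985), Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.*, 33, 222–230.

M. Gaudin (1976), Diagonalisation d'une classe d'hamiltoniens de spin. *J. Physique*, 37, 1087–1098.

V.M. Goncharenko and A.P. Veselov (2003), Yang–Baxter maps and matrix solitons. arXiv:math-ph/0303032.

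T. Heskes (1994), On Fokker–Planck approximations of on-line learning processes. *J. Phys. A*, 27, 5145–5160.

A.N.W. Hone, V.B. Kuznetsov and O. Ragnisco (2001), Bäcklund transformations for the sl(2) Gaudin magnet. *J. Phys. A*, 34. arXiv:nlin/0007041.

L.L. Horowitz and K.D. Senne (1981), Performance advantage of complex LMS for controlling narrow-band adaptive arrays. *IEEE Trans. Acoust. Speech Signal Process.*, 29, 722–736.

V.B. Kuznetsov (1992), Quadrics on real Riemannian spaces of constant curvature: separation of variables and connection with Gaudin magnet. *J. Math. Phys.*, 33, 3240–3254.

T.K. Leen, R. Friel and D. Nielsen (2012), Approximating distributions in stochastic learning. *Neural Networks*, 32, 219–228.

T.K. Leen and J.E. Moody (1993), Weight space probability densities in stochastic learning: I. Dynamics and equilibria. *Advances in Neural Information Processing Systems 5*.

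V.H. Nascimento and A.H. Sayed (2000), On the learning mechanism of adaptive filters. *IEEE Trans. Signal Process.*, 48, 1609–1625.

C. Paquette, K. Lee, F. Pedregosa and E. Paquette (2021), SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *Conference on Learning Theory*.

T.J. Stieltjes (1885), Sur certains polynômes qui vérifient une équation différentielle linéaire du second ordre et sur la théorie des fonctions de Lamé. *Acta Math.*, 6, 321–326.

S. Valeyre (2026), Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum. arXiv:2611.30880.
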